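\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\wb}{\boldsymbol{w}}
\newcommand{\hb}{\boldsymbol{h}}
\newcommand{\GE}{\mathcal{G}_E}
\newcommand{\GS}{\mathcal{G}_S}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator*{\extr}{extr}

\title{Diffusion sampling for perceptron problems:\\
a short proof of the log-potential dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Straziota, Demyanenko, Baldassi and Lucibello predict whether diffusion can
sample the solutions of a random perceptron from the shape of a replica
symmetric free entropy $\phi_t(q)$. Their central analytic result concerns
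binary weights. A potential that stays bounded at the margin produces a peak at
$q=1$, which defeats the sampler at every load, whereas $U(s)=-\log s$ at
temperature $T<1$ removes the peak. We give a short and rigorous proof. The
slope of the energetic term is the mean square drift of a Brownian motion
conditioned to satisfy one constraint. Its lower bound says that a path on the
wrong side of the margin has to come back, and its upper bound is an
integration by parts. The same representation shows that, for the
log-potential, $\phi_t$ is concave at all times on an explicit range of loads.
Our theorems concern the function $\phi_t$. Its interpretation for the finite
system remains a replica prediction.
\end{abstract}

\section{Introduction}

Diffusion algorithms reduce sampling from an unnormalized density to a sequence
of denoising problems. For random high-dimensional densities, statistical
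physics reduces the question further, to the shape of a function $\phi_t(q)$ of
the diffusion time $t$ and an overlap $q$. Denoising is predicted to fail when
the maximum reached from small $q$ is not the global one.

\citet{SDBL} computed this function for perceptrons whose solutions are
weighted by a potential $U$ at temperature $T$. For binary weights they found
that its behavior near $q=1$ obstructs sampling for every non-diverging $U$, and
that the obstruction disappears for $U(s)=-\log s$ with $T<1$. Both of their
algorithms for the binary problem are built on this dichotomy. Their derivation
expands a fourfold Gaussian integral to second order in $\sqrt{1-q}$, without
bounds on the remainders. Here we obtain it from two inequalities for one
conditional expectation.

\paragraph{Diffusion and message passing}
The sampler is Algorithmic Stochastic Localization (ASL) \citep{EMS}, which
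drives the process of \citet{Eldan} with Approximate Message Passing (AMP). The
criterion based on $\phi_t$ is due to \citet{Ghio} for planted models and to
\citep{SDBL} in the present setting. Derivative and convexity formulas for the
scalar channels of planted generalized linear models appear in
\citet{Barbier}.

\paragraph{Freezing in perceptrons}
The peak at $q=1$ reflects the isolation of typical solutions, predicted in
\citep{KM,HK} and proved for the uniform measure by \citet{GL}. For the
symmetric model, \citet{EG} prove that stable algorithms cannot sample. The
closest work to ours, and the simplest earlier explanation of the dichotomy that
we know, is that of \citet{MPZ}. They isolate a boundary-layer integral in the
saddle point equations, argue that its divergence decides freezing, and compute
its scaling for three families of weights. The exponents in
Theorem~\ref{thm:main}, including the one for $T>1$, agree with theirs. Our
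argument needs no separation into layer and bulk contributions of an integral
and no scaling limit, and it gives inequalities for general potentials.

\paragraph{Origin of the tools}
The conditioned Brownian motion and its martingale drift are due to
\citet{Follmer}; see also \citet{Lehec}. The same It\^o computation is standard
for the Parisi equation \citep{AC}, and \citet{JL} use this drift for online
perceptron algorithms. Bounding a Fisher information by writing the score as a
conditional expectation is the classical argument of \citet{Blachman}.

\paragraph{Scope}
The paper \citep{SDBL} states no formal theorem. It contains a replica formula,
an analytic study of that formula (Section~4.4.1 and Appendix~F there), and
numerical results. We take the analytic result as its main theorem and prove it
for the same function, at every load, margin and time. We do not prove that the
replica formula is the large-$N$ limit, or that the criterion governs ASL at
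finite $N$. Nor do we certify numerical thresholds such as
$\alpha_{\rm alg}\approx0.65$. These are not proved in \citep{SDBL} either.

\medskip
Our \textbf{contributions} are as follows.
\begin{itemize}
\item We prove the dichotomy, with two-sided bounds on the slope at $q=1$
(Theorem~\ref{thm:main}).
\item We show that the sampling criterion is equivalent to the monotonicity of
one function that does not depend on time (Proposition~\ref{prop:crit}). Hence a
peak at $q=1$ always becomes dominant before the first maximum disappears.
\item We prove that the log-potential meets the criterion on an explicit range
of loads (Theorem~\ref{thm:range}), a property checked numerically in
\citep{SDBL}.
\end{itemize}

Section~\ref{sec:prelim} describes the model and the sampler.
Section~\ref{sec:free} differentiates the free entropy, and
Section~\ref{sec:appl} treats spherical and binary weights.
Appendix~\ref{app:replica} matches our notation with the replica formula, and
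Appendices~\ref{app:limit} and~\ref{app:range} contain the estimates.

\section{Preliminaries on the Model and the Sampler}\label{sec:prelim}

Let $\boldsymbol x^1,\dots,\boldsymbol x^M$ be standard Gaussian vectors in
$\mathbb R^N$, with $M/N\to\alpha>0$. The weights $\wb$ lie in $\{\pm1\}^N$ or on
the sphere of radius $\sqrt N$. Given a margin $\kappa\in\mathbb R$ and
$\beta=1/T>0$, the target distribution is
\[
p(\wb)\propto\prod_{\mu=1}^M
f\Big(\frac{\langle\boldsymbol x^\mu,\wb\rangle}{\sqrt N}-\kappa\Big),
\qquad f(s)=\mathbf 1_{\{s>0\}}\,e^{-\beta U(s)} .
\]
We assume that $U$ is continuous on $(0,\infty)$ and that $U(s)\ge-K(1+s)$ for
some $K$, so that the Gaussian integrals below converge.

Stochastic localization generates a field $\hb_t$ distributed as
$t\wb^*+\sqrt t\,\boldsymbol g$, where $\wb^*\sim p$ and $\boldsymbol g$ is
standard Gaussian. Its drift is the posterior mean of $\wb^*$ given $\hb_t$,
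which ASL estimates by AMP. The replica method predicts that the free entropy of
this posterior is $\max_q\phi_t(q)$, with $\phi_t$ defined next.

We write $g_a$ for the density of $\mathcal N(0,a)$ and $f_a=f*g_a$. Positive
constants $c,C$ may depend on the model, but not on $q$ or $t$.

\section{Analysis of the Replica Symmetric Free Entropy}\label{sec:free}

Fix $r\in[0,1)$ and $\hat r\ge0$, and set $V=1-r$. We use two Brownian motions,
whose original law is denoted by $\E_0$.
\begin{itemize}
\item $(B_q)_{r\le q\le1}$ starts at $Y\sim\mathcal N(-\kappa,r)$ and ends at
$S=B_1$. We reweight it by $f(S)/f_V(Y)$.
\item $(H_\lambda)_{\lambda\ge0}$ starts at $H_0\sim\mathcal N(0,\hat r)$. Up to
time $\lambda$ we reweight it by $k_\lambda(H_\lambda)/\cosh H_0$, where
$k_\lambda(x)=e^{-\lambda/2}\cosh x$.
\end{itemize}
The symbol $\E$ refers to the reweighted laws, under which $Y$ and $H_0$ keep
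their distributions. Up to an additive constant, the free entropy of
\citep{SDBL} is, for $r\le q<1$,
\begin{equation}\label{eq:phi}
\phi_t(q)=\extr_{\lambda\ge0}\Big\{\tfrac12(t-\hat r-\lambda)\,q
+\GS(\lambda)\Big\}+\alpha\,\GE(q),
\end{equation}
where
\begin{equation}\label{eq:G}
\GE(q)=\E\log f_{1-q}(B_q),\qquad
\GS(\lambda)=\begin{cases}
\E\log k_\lambda(H_\lambda)&\text{(binary)},\\
\frac12\lambda-\frac12\log(\lambda+1/V)&\text{(spherical)}.
\end{cases}
\end{equation}
At $q=1$ we use the limit. Throughout, $(r,\hat r)$ is any solution of the
saddle point equations of the reference system,
\begin{equation}\label{eq:ref}
\hat r=\alpha\,\E\Big[\frac{f_V'(Y)^2}{f_V(Y)^2}\Big],\qquad
r=\E\tanh^2H_0\ \text{ (binary)},\qquad \hat r=r/V^2\ \text{ (spherical)}.
\end{equation}

\paragraph{One identity for both terms}
Both expectations in \eqref{eq:G} are differentiated by the following standard
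computation.

\begin{lemma}\label{lem:ito}
Let $B$ be a Brownian motion on $[a,b]$. Let $F>0$ be a smooth solution of
$\partial_\tau F+\frac12\partial_x^2F=0$ such that $F(\tau,B_\tau)$ and
$\partial_xF(\tau,B_\tau)$ are martingales given $B_a$. Reweight $B$ by
$F(b,B_b)/F(a,B_a)$, and put $u_\tau=\partial_x\log F(\tau,B_\tau)$ and
$v_\tau=-\partial_x^2\log F(\tau,B_\tau)$. If $\E|\log F(a,B_a)|$ and all
$\E u_\tau^2$ are finite, then
\[
\frac{\dd}{\dd\tau}\E\log F(\tau,B_\tau)=\frac12\E u_\tau^2,\qquad
\E u_\tau^2=\E u_a^2+\int_a^\tau\E v_\sigma^2\,\dd\sigma .
\]
\end{lemma}

\begin{proof}
By Girsanov's theorem, $\dd B=u\,\dd\tau+\dd W$ for a Brownian motion $W$.
It\^o's formula and the heat equation give
$\dd\log F=\frac12u^2\dd\tau+u\,\dd W$ and $\dd u=-v\,\dd W$. The ratio
$u=\partial_xF/F$ is a martingale under the reweighted law, and it is square
integrable. The It\^o isometry gives the second formula, and taking expectations
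in $\dd\log F$ gives the first.
\end{proof}

Take first $F=k_\lambda$. Then $2\GS'(\lambda)=\E\tanh^2H_\lambda$, which has
derivative $\E\sech^4H_\lambda>0$, starts at $r$, and tends to $1$ by
\eqref{eq:spin} below. So the stationarity condition $q=2\GS'(\lambda)$ in
\eqref{eq:phi} has a unique solution $\lambda(q)$. It is $C^1$ and
$\lambda(r)=0$. For spherical weights, $\lambda(q)=1/(1-q)-1/V$.

Take next $F=f_{1-q}$, for which the integrability is checked in
Appendix~\ref{app:int}. From now on $u_q$ and $v_q$ refer to this choice, and
\[
J(q)=\E u_q^2=2\GE'(q).
\]
By \eqref{eq:ref}, $\hat r=\alpha J(r)$. Differentiating \eqref{eq:phi} therefore
gives
\begin{equation}\label{eq:slope}
2\phi_t'(q)=t-\Lambda(q),\qquad
\Lambda(q)=\lambda(q)-\alpha\big(J(q)-J(r)\big).
\end{equation}
The function $\Lambda$ is continuous, vanishes at $r$, and does not depend on
$t$.

\paragraph{The sampling criterion}
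Let $q_t$ be the first zero of $\phi_t'$ in $[r,1)$, with $q_t=1$ if there is
none. This is the point that AMP is predicted to reach. Following
\citep{Ghio,SDBL}, we say that the \emph{ASL criterion holds} if $q_t$ is a
global maximizer of $\phi_t$ for every $t\ge0$.

\begin{proposition}\label{prop:crit}
The ASL criterion holds if and only if $\Lambda$ is nondecreasing. Suppose that
$\Lambda(q)\to-\infty$ as $q\to1$, and let $t_*=\max\Lambda\ge0$. Then $q=1$ is
the unique global maximizer of $\phi_t$ for all $t$ near $t_*$, while a local
maximum in $(r,1)$ exists for every $0<t<t_*$.
\end{proposition}

\begin{proof}
If $\Lambda$ is nondecreasing, each $\phi_t$ is concave and the criterion holds.
Otherwise there is $b<1$ with $\Lambda(b)<t:=\max_{[r,b]}\Lambda$. At this time
$q_t<b$, and $\phi_t'$ is nonnegative on $[r,b]$ and positive near $b$. Hence
$\phi_t(b)>\phi_t(q_t)$.

For the second claim, choose $b$ with $\Lambda\le t_*-1$ on $[b,1)$. As
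$\phi_{t_*}$ is nondecreasing, $\phi_{t_*}(1)>\max_{[r,b]}\phi_{t_*}$. For $t$
near $t_*$ this inequality persists and $\phi_t$ is strictly increasing on
$[b,1)$. Finally, if $0<t<t_*$, then $\phi_t'$ is positive at $r$ and negative at
a maximizer of $\Lambda$, so there is a local maximum in between.
\end{proof}

By Lemma~\ref{lem:ito}, the criterion is thus equivalent to
\begin{equation}\label{eq:AT}
\alpha\,\E v_q^2\le\lambda'(q)\qquad\text{for almost every }q\in(r,1).
\end{equation}
At $q=r$ this is the de Almeida--Thouless stability condition.

\section{Applications to Perceptron Models}\label{sec:appl}

\subsection{The drift near the margin}

Write $\epsilon=1-q$ and $X=B_q$. Given $X$, the endpoint $S$ has density
proportional to $f(s)g_\epsilon(s-X)$. Differentiating $f_\epsilon$ gives
Tweedie's formula
\begin{equation}\label{eq:tweedie}
u_q=\frac{\E[S-X\mid X]}{\epsilon}.
\end{equation}
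The two halves of the dichotomy can be read from it. Since $S>0$, we have
$u_q\ge-X/\epsilon$. If $f$ jumps at the margin, then $X$ lies below
$-\sqrt\epsilon$ with probability at least $c\sqrt\epsilon$, and so
$J\ge c\,\epsilon^{-1/2}$. If instead $f(s)=s_+^\beta$, an integration by parts
turns \eqref{eq:tweedie} into $u_q=\beta\,\E[S^{-1}\mid X]$. So
$J\le\beta^2\,\E S^{-2}$, which is finite for $\beta>1$. For a general potential
the same two steps give the following bounds, proved in
Appendix~\ref{app:energy}.

\begin{lemma}\label{lem:J}
Let $m(\epsilon)=\int_0^{\sqrt\epsilon}f(s)\,\dd s$. For $0<\epsilon\le V/2$,
\[
c\,\frac{m(\epsilon)}{\epsilon}\;\le\;J(1-\epsilon)\;\le\;
C\Big(1+\frac{m(\epsilon)}{\epsilon}
+\E\big[\min(1,S^2/\epsilon)\,U'(S)^2\big]\Big),
\]
where $U$ is assumed $C^1$ for the upper bound only. On $(0,1]$ the density of
$S$ is at most $Cf$.
\end{lemma}

\subsection{Spherical perceptron}

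For the uniform measure, $U=0$, Lemma~\ref{lem:J} and \eqref{eq:slope} give
$\phi_t'(1-\epsilon)=-1/(2\epsilon)+O(\epsilon^{-1/2})$ at each $t$. So $q=1$ is
never a peak, whatever the margin. By \eqref{eq:AT}, the ASL criterion holds
exactly when $\alpha(1-q)^2\,\E v_q^2\le1$ for almost every $q\in(r,1)$. This
inequality describes the samplable region that \citep{SDBL} computes
numerically.

\subsection{Binary perceptron}

For binary weights the divergence of $\lambda$ is only logarithmic. We show in
Appendix~\ref{app:entropy} that
\begin{equation}\label{eq:lambda}
\lambda(1-\epsilon)=2\log(1/\epsilon)-\log\log(1/\epsilon)+O(1).
\end{equation}

\begin{theorem}[The dichotomy of \citep{SDBL}]\label{thm:main}
For binary weights, every $\alpha>0$, $\kappa\in\mathbb R$, $T>0$ and $t\ge0$,
and $\epsilon\to0$,
\begin{equation}\label{eq:main}
\phi_t'(1-\epsilon)=\log\epsilon+\tfrac12\log\log(1/\epsilon)
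+\tfrac\alpha2J(1-\epsilon)+O(1).
\end{equation}
\begin{enumerate}
\item[(a)] If $U$ is bounded near $0$, then
$J(1-\epsilon)\ge c\,\epsilon^{-1/2}$. If also $U$ is $C^1$ and
$\E\,U'(S)^2<\infty$, then $J(1-\epsilon)\asymp\epsilon^{-1/2}$.
\item[(b)] If $U(s)=-\log s$ and $T<1$, then $J$ is bounded.
\item[(c)] If $U(s)=-\log s$ and $T>1$, then
$J(1-\epsilon)\asymp\epsilon^{(1/T-1)/2}$.
\end{enumerate}
In case (b) the slope tends to $-\infty$, and $q=1$ is a local minimum at all
times. In cases (a) and (c) the slope tends to $+\infty$, and $q=1$ is a local
maximum at all times. In these two cases it becomes the global maximum while
$q_t<1$, so the ASL criterion fails at every load.
\end{theorem}

\begin{proof}
Equation \eqref{eq:main} follows from \eqref{eq:slope} and \eqref{eq:lambda}. If
$U$ is bounded near $0$, then $m(\epsilon)\asymp\sqrt\epsilon$, and
Lemma~\ref{lem:J} gives (a). If $U(s)=-\log s$, then
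$m(\epsilon)/\epsilon\asymp\epsilon^{(\beta-1)/2}$. For $\beta\ne1$ the
expectation in Lemma~\ref{lem:J} is at most
\[
1+C\int_0^1\min(\epsilon^{-1},s^{-2})\,s^\beta\,\dd s
=O\big(1+\epsilon^{(\beta-1)/2}\big).
\]
This gives (b) and (c). The limits of the slope follow from \eqref{eq:main}. In
cases (a) and (c) we have $\Lambda\to-\infty$, and Proposition~\ref{prop:crit}
applies, with $q_t<1$ for $t\le t_*$.
\end{proof}

The moment in (a) serves only for the matching upper bound. It is finite when
$U'$ is bounded, and it also enters the $O(1)$ term of the expansion in
\citep{SDBL}. That paper writes the entropic part of \eqref{eq:main} as
$\frac12\log\epsilon+O(1)$. Equation \eqref{eq:lambda} corrects this, with no
effect on the conclusions. At $T=1$ our upper bound on $J$ is logarithmic, like
$\lambda$, and we make no claim.

\paragraph{A samplable range for the log-potential}
Theorem~\ref{thm:main} concerns the endpoint. At small loads the whole curve can
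be controlled, as we prove in Appendix~\ref{app:range}.

\begin{theorem}\label{thm:range}
Take binary weights, $U(s)=-\log s$ and $T<1$. If $\hat r\le1/T-1$, then every
$\phi_t$ is strictly concave, and its maximizer moves continuously from $r$ to
$1$ as $t$ goes from $0$ to $\infty$. In particular the ASL criterion holds.
Equations \eqref{eq:ref} have such a solution for all sufficiently small
$\alpha$, and for all $\alpha\le T(1-T)/2$ when $\kappa=0$.
\end{theorem}

\section{Conclusion}

The log-potential dichotomy compares two rates. Fixing binary weights to
accuracy $\epsilon$ takes a field of order $\log(1/\epsilon)$. The constraints
supply a field $\alpha J$, where $J$ is the mean square drift needed to finish
on the allowed side of the margin. A jump of $f$ makes $J$ grow like a power of
$1/\epsilon$, and a zero of order greater than one keeps it bounded. At $T=1/2$
and $\kappa=0$, Theorem~\ref{thm:range} reaches $\alpha=1/8$, well below the
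numerical value $0.65$ of \citep{SDBL}. Closing this gap requires evaluating
\eqref{eq:AT}. Turning the criterion into a sampling theorem at finite $N$ is a
separate problem that we leave open.

\begin{thebibliography}{99}\small

\bibitem[Auffinger and Chen(2015)]{AC}
A.~Auffinger and W.-K. Chen. The Parisi formula has a unique minimizer.
\emph{Comm. Math. Phys.} 335, 2015.

\bibitem[Barbier et~al.(2019)]{Barbier}
J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane and L.~Zdeborov\'a. Optimal
errors and phase transitions in high-dimensional generalized linear models.
\emph{PNAS} 116, 2019.

\bibitem[Blachman(1965)]{Blachman}
N.~Blachman. The convolution inequality for entropy powers.
\emph{IEEE Trans. Inform. Theory} 11, 1965.

\bibitem[El~Alaoui and Gamarnik(2024)]{EG}
A.~El~Alaoui and D.~Gamarnik. Hardness of sampling solutions from the symmetric
binary perceptron. arXiv:2407.16627, 2024.

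\bibitem[El~Alaoui et~al.(2022)]{EMS}
A.~El~Alaoui, A.~Montanari and M.~Sellke. Sampling from the
Sherrington--Kirkpatrick Gibbs measure via algorithmic stochastic localization.
\emph{FOCS}, 2022.

\bibitem[Eldan(2013)]{Eldan}
R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic
localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.

\bibitem[F\"ollmer(1985)]{Follmer}
H.~F\"ollmer. An entropy approach to the time reversal of diffusion processes.
\emph{Lecture Notes in Control and Information Sciences} 69, 1985.

\bibitem[Ghio et~al.(2024)]{Ghio}
D.~Ghio, Y.~Dandi, F.~Krzakala and L.~Zdeborov\'a. Sampling with flows,
diffusion, and autoregressive neural networks from a spin-glass perspective.
\emph{PNAS} 121, 2024.

\bibitem[Gong and Li(2026)]{GL}
S.~Gong and S.~Li. Strong freezing in binary perceptron models.
arXiv:2610.06275, 2026.

\bibitem[Huang and Kabashima(2014)]{HK}
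H.~Huang and Y.~Kabashima. Origin of the computational hardness for learning
with binary synapses. \emph{Phys. Rev. E} 90, 052813, 2014.

\bibitem[Jo and Lee(2026)]{JL}
S.~Jo and T.~Lee. The exact online threshold for the asymmetric binary
perceptron. arXiv:2609.02124, 2026.

\bibitem[Krauth and M\'ezard(1989)]{KM}
W.~Krauth and M.~M\'ezard. Storage capacity of memory networks with binary
couplings. \emph{J. Phys. France} 50, 1989.

\bibitem[Lehec(2013)]{Lehec}
J.~Lehec. Representation formula for the entropy and functional inequalities.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 2013.

\bibitem[Malatesta et~al.(2026)]{MPZ}
E.~M. Malatesta, A.~Passalacqua and R.~Zecchina. On the robustness of noisy
solutions in non-convex neural networks. arXiv:2607.27000, 2026.

\bibitem[Pr\'ekopa(1973)]{Prekopa}
A.~Pr\'ekopa. On logarithmic concave measures and functions.
\emph{Acta Sci. Math. (Szeged)} 34, 1973.

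\bibitem[Straziota et~al.(2025)]{SDBL}
D.~Straziota, E.~Demyanenko, C.~Baldassi and C.~Lucibello. Generative diffusion
for perceptron problems: statistical physics analysis and efficient algorithms.
\emph{NeurIPS}, 2025. arXiv:2502.16292.

\end{thebibliography}

\appendix

\section{Relation to the Replica Computation}\label{app:replica}

\subsection{Matching the formulas}

Equations \eqref{eq:phi}--\eqref{eq:G} are those of \citep{SDBL} with
$\lambda=\hat q-\hat r$. For the energetic term, substitute
$\tilde H_a(b)=f_a(-b-\kappa)$. For the binary entropic term, sum over the
reference spin using
\[
\sum_{w=\pm1}\frac{e^{yw}}{2\cosh y}\,g_\lambda(x-y-\lambda w)
=g_\lambda(x-y)\,\frac{k_\lambda(x)}{\cosh y}.
\]
For spherical weights, put $A=\hat r-\hat r_d$. The entropic term of
\citep{SDBL} then reduces to
$-\frac12\log(A+\lambda)+\hat r/(2A)+\lambda(A+\hat r)/(2A^2)$. The reference
equations $A=1/V$ and $\hat r=rA^2$ make the coefficient of $\lambda$ equal to
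$\frac12$.

\subsection{Formal origin}

The Brownian notation also shortens the replica calculation. This paragraph is
formal, and no proof uses it. Take $s$ reference replicas, the first being
$\wb^*$, and $n$ posterior replicas. Averaging over $\boldsymbol g$ couples every
pair among $\wb^*$ and the $n$ posterior replicas by the same factor
$e^{t\langle\cdot,\cdot\rangle}$, so they form one symmetric block of size $n+1$.
The ansatz assigns overlap $q$ to pairs in the block and $r$ to all other pairs.
This is the covariance of Brownian paths that leave a common trunk at times $q$
and $r$, respectively. The pattern factor and the binary spin factor are
therefore, up to a constant per replica,
\[
\E_0\big[f_V(Y)^{s-1}f_{1-q}(B_q)^{n+1}\big],\qquad
\E_0\big[(\cosh H_0)^{s-1}k_\lambda(H_\lambda)^{n+1}\big].
\]
The pairs in the block add $\frac12n(n+1)(t-\hat q)q$ to the exponent.
Differentiating at $n=s=0$ produces \eqref{eq:phi}--\eqref{eq:G}.

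\section{Behavior of the Slope as the Overlap Tends to One}\label{app:limit}

\subsection{Entropic term}\label{app:entropy}

By the definition of the reweighting,
\begin{equation}\label{eq:spin}
1-2\GS'(\lambda)=\E\sech^2H_\lambda
=e^{-\lambda/2}\,\E_0[\sech H_0\,\sech H_\lambda].
\end{equation}
As $\lambda\to\infty$, the quantity
$\sqrt\lambda\,\E_0[\sech H_\lambda\mid H_0]
=(2\pi)^{-1/2}\int e^{-(x-H_0)^2/2\lambda}\sech x\,\dd x$
increases to $\sqrt{\pi/2}$. Hence
$\epsilon\asymp\lambda^{-1/2}e^{-\lambda/2}$ at $\lambda=\lambda(1-\epsilon)$.
Taking logarithms gives \eqref{eq:lambda}.

\subsection{Integrability}\label{app:int}

We have $f\ge c$ on $[1,2]$ and $f(s)\le Ce^{Cs}$ on $(0,\infty)$, so
\begin{equation}\label{eq:fV}
c\,e^{-2|y|/V}g_V(y)\le f_V(y)\le Ce^{C|y|}.
\end{equation}
Thus $\E|\log f_V(Y)|<\infty$. Also
$\E[e^{(S-Y)^2/4V}\mid Y]\le Ce^{C|Y|}/f_V(Y)\le e^{C(1+Y^2)}$, so
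$\E(S-Y)^2<\infty$ by Jensen's inequality. The reweighting depends only on
$(Y,S)$, so given these endpoints $B$ is a Brownian bridge. Therefore
\begin{equation}\label{eq:bridge}
\E[(S-X)^2\mid Y,S]\le\epsilon+\epsilon^2(S-Y)^2/V^2 .
\end{equation}
With \eqref{eq:tweedie}, this gives $\E u_q^2<\infty$ for $q<1$. The martingale
hypotheses of Lemma~\ref{lem:ito} follow from $f_{a+b}=f_a*g_b$ and its
derivative.

\subsection{Energetic term: proof of Lemma~\ref{lem:J}}\label{app:energy}

The densities of $X$ and $S$ are $f_\epsilon\,\omega_q$ and $f\,\omega_1$, where
\[
\omega_q(x)=\E_0\big[g_{q-r}(x-Y)/f_V(Y)\big].
\]
Restricting to $|Y+\kappa|\le1$ shows that $\omega_q(x)\ge c$ for $|x|\le2$ and
$\epsilon\le V/2$. For $s\in(0,1]$, \eqref{eq:fV} gives
$\omega_1(s)\le C\,\E_0e^{3|Y|/V}\le C$. This is the bound on the density of $S$.

\paragraph{Lower bound}
Let $I=[-2\sqrt\epsilon,-\sqrt\epsilon]$. On $\{X\in I\}$, \eqref{eq:tweedie} and
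$S>0$ give $u_q\ge\epsilon^{-1/2}$. For $x\in I$, keeping only
$0<s<\sqrt\epsilon$ in the convolution gives
$f_\epsilon(x)\ge g_1(3)\,\epsilon^{-1/2}m(\epsilon)$. So $X\in I$ with
probability at least $c\,m(\epsilon)$, and $J\ge c\,m(\epsilon)/\epsilon$.

\paragraph{Upper bound}
Let $\chi(s)=\min(1,s/\sqrt\epsilon)$. We may assume that
$\E[\chi(S)^2U'(S)^2]$ is finite. In \eqref{eq:tweedie} write $1=(1-\chi)+\chi$
and integrate the second part by parts. There is no boundary term, since $\chi f$
vanishes at $0$, and we get
\[
u_q=\E\Big[(1-\chi(S))\frac{S-X}{\epsilon}+\chi'(S)-\beta\chi(S)U'(S)
\;\Big|\;X\Big].
\]
The first two terms vanish unless $S\le\sqrt\epsilon$, an event of probability at
most $C\,m(\epsilon)$. By \eqref{eq:bridge} and $|\chi'|\le\epsilon^{-1/2}$, their
mean squares are at most $C(1+m(\epsilon)/\epsilon)$. Jensen's inequality
completes the proof. \qed

\section{Concavity for the Log-Potential: Proof of
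Theorem~\ref{thm:range}}\label{app:range}

\paragraph{Concavity}
Here $f(s)=s_+^\beta$ with $\beta>1$. Both $f$ and $f'$ are locally absolutely
continuous, so two derivatives of $f_\epsilon$ can be moved onto $f$:
\begin{equation}\label{eq:uv}
u_q=\beta\,\E[S^{-1}\mid X],\qquad
u_q^2-v_q=\beta(\beta-1)\,\E[S^{-2}\mid X].
\end{equation}
By Jensen's inequality, $v_q\le\beta\,\E[S^{-2}\mid X]$. Differentiating
\eqref{eq:tweedie} gives
$v_q=1/\epsilon-\mathrm{Var}(S\mid X)/\epsilon^2\le1/\epsilon$. Moreover
$v_q\ge0$, because a convolution of log-concave functions is log-concave
\citep{Prekopa}. At $q=r$, \eqref{eq:uv} therefore yields
$\beta(\beta-1)\,\E S^{-2}\le J(r)=\hat r/\alpha$. Combining these facts, for
$q>r$ and $\hat r\le\beta-1$,
\[
\alpha\,\E v_q^2\le\frac{\alpha\beta\,\E S^{-2}}{\epsilon}
\le\frac{\hat r}{(\beta-1)\epsilon}\le\frac1\epsilon
=\frac1{\E\sech^2H_{\lambda(q)}}
<\frac1{\E\sech^4H_{\lambda(q)}}=\lambda'(q).
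\]
So $\Lambda$ is strictly increasing, and it tends to $+\infty$ by
Theorem~\ref{thm:main}(b). By \eqref{eq:slope}, $\phi_t$ is strictly concave with
maximizer $\Lambda^{-1}(t)$.

\paragraph{Range of loads}
For $\hat r\in[0,\beta-1]$, set $r=\E\tanh^2H_0$ and $R=\E u_r^2>0$. This pair
solves \eqref{eq:ref} at $\alpha=\hat r/R$. Since $f_V'/f_V$ is $1/V$-Lipschitz,
dominated convergence shows that $R$ is continuous in $\hat r$. So every load in
$(0,\alpha_0]$ is attained, where $\alpha_0$ is the value of $\hat r/R$ at
$\hat r=\beta-1$.

Now let $\kappa=0$ and $\hat r=\beta-1$. From $sf'(s)=\beta f(s)$, Gaussian
integration by parts gives $yf_V'+Vf_V''=\beta f_V$, that is,
$Yu_r+V(u_r^2-v_r)=\beta$. Since $\E[Yu_r]=-r\,\E v_r$, we obtain
\[
VR=\beta+\E v_r\le\beta+1/V .
\]
The Gaussian Poincar\'e inequality,
$\mathrm{Var}\,\psi(H_0)\le\hat r\,\E\psi'(H_0)^2$, applied to $\psi=\tanh$ gives
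$r\le\hat r\,\E\sech^4H_0\le\hat rV$. Thus $1/V\le1+\hat r=\beta$, and
$R\le2\beta^2$. Hence $\alpha_0\ge(\beta-1)/(2\beta^2)=T(1-T)/2$. \qed

\end{document}
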